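# A short convergence proof for the generalized projection method for strongly monotone multivalued variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Anh, Muu and Strodiot on their generalized projection method. For a solvable strongly monotone problem with bounded search directions and vanishing nonsummable stepsizes, convergence follows from one inequality read backwards. No lemma on numerical sequences is needed. The same reading shows that the iterates converge even when solvability is not assumed. If the cost operator is also upper semicontinuous with compact convex values, their limit is the solution.

*Mathematics Subject Classification.* 65K10, 90C25.

*Key words and phrases.* Multivalued variational inequality, projection method, strong monotonicity, diminishing stepsizes.

## 1. Introduction

Throughout, $K\subset\mathbb R^n$ is nonempty, closed and convex, and $F:K\to2^{\mathbb R^n}$ has nonempty values. The problem under study is

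$$\text{find } x^*\in K \text{ and } v^*\in F(x^*) \text{ such that } \langle v^*,y-x^*\rangle\ge0\quad\forall y\in K. \qquad \mathrm{VIP}(K,F)$$

Anh, Muu and Strodiot [1] proposed a projection method for this problem that needs no Lipschitz condition. Their main result, [1, Theorem 2.1], concerns an operator that is strongly monotone with modulus $\beta$. It gives a one-step estimate for the squared error $a_j=\|x^j-x^*\|^2$. It then asserts that $a_j\to0$ if the directions are bounded and the stepsizes satisfy $0<\rho_j<\min\{1,1/(2\beta)\}$, $\sum\rho_j=\infty$ and $\sum\rho_j^2<\infty$.

The one-step estimate is a standard computation, and the known proofs differ in how they pass from it to convergence. In [1] the estimate is unrolled into a sum of products, the products are bounded by exponentials, and a limit is taken in the sum. Kha and Khanh [4], who treat continuous single-valued operators on compact sets, quote a lemma on sequences of the type found in [8, 9]. The shortest complete argument we know is that of Peypouquet and Sorin [7, Corollary 19 and Proposition 65]. It is written without projections but applies equally here, and it has three stages. One adds the tail of a convergent series to $a_j$ to see that $\lim a_j$ exists, sums the estimate to get $\sum\rho_ja_j<\infty$, and deduces that $\liminf a_j=0$. Another classical route fixes a threshold $\varepsilon$ and shows first that $a_j$ falls below it, and then that $a_j$ stays below it. See [2, Chapter 3] and, for the first of these stages, the argument of Alber and Iusem presented in [6, Proposition 3.1].

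We keep the standard computation and the idea of a threshold, but replace the separate stages by one observation: a late error above the threshold forces every preceding error, back to a fixed index, to be larger still. The resulting proof has the following features.

(i) It consists of three displayed inequalities and one induction.

(ii) It uses no products, auxiliary sequences, convergent series, subsequences or monotone convergence. The only analytic facts used are that a null sequence is eventually small and that $\sum\rho_j=\infty$.

(iii) Square summability of the stepsizes is replaced by $\rho_j\to0$, as in [4].

The earlier proofs are already short, so the saving over [7] is modest. We claim a simplification of the threshold argument, not a new fact about real sequences.

Section 2 contains the complete proof of the theorem of [1]. Section 3 is a complement, not used in Section 2. There the same argument removes the need to know in advance that a solution exists.

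## 2. Convergence of the generalized projection method

**Definition 2.1.** The operator $F$ is *strongly monotone on $K$ with modulus $\beta>0$* if

$$\langle u-v,x-y\rangle\ge\beta\|x-y\|^2\quad\text{for all } x,y\in K,\ u\in F(x),\ v\in F(y).$$

For such an operator, $\mathrm{VIP}(K,F)$ has at most one solution. Indeed, two solutions $x,y$ with associated vectors $u,v$ satisfy $\langle u-v,x-y\rangle\le0$.

We write $P_K$ for the Euclidean projection onto $K$. It is nonexpansive and fixes the points of $K$. The method of [1] is as follows.

**ALGORITHM 2.1**

*Step 0.* Fix positive stepsizes $\rho_j$ and a point $x^0\in K$. Put $j:=0$.

*Step 1.* Select $v^j\in F(x^j)$ and a direction $w^j$ with

$$\langle v^j+w^j,y-x^j\rangle\ge0\quad\forall y\in K. \tag{2.1}$$

*Step 2.* Put $x^{j+1}:=P_K(x^j+\rho_jw^j)$, increase $j$ by one and return to Step 1.

The choice $w^j=-v^j$ is always admissible. In [1] the method stops when $v^j=0$ or $w^j=0$, in which case $x^j$ is a solution. These tests play no part in the proof, so we omit them.

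**Theorem 2.1.** *Let $F$ be strongly monotone on $K$ with modulus $\beta>0$, and let $x^*$ solve* $\mathrm{VIP}(K,F)$*. Then the iterates of Algorithm 2.1 satisfy*

$$\|x^{j+1}-x^*\|^2\le(1-2\beta\rho_j)\|x^j-x^*\|^2+\rho_j^2\|w^j\|^2\quad\forall j. \tag{2.2}$$

*If in addition $\sum\rho_j=\infty$, $\rho_j\to0$ and $\rho_j\|w^j\|^2\to0$, then $x^j\to x^*$.*

*Proof.* Let $v^*\in F(x^*)$ be as in $\mathrm{VIP}(K,F)$, and put $a_j:=\|x^j-x^*\|^2$. Strong monotonicity, the choice of $v^*$, and (2.1) with $y=x^*$ give, in this order,

$$\beta a_j\le\langle v^j-v^*,x^j-x^*\rangle\le\langle v^j,x^j-x^*\rangle\le-\langle w^j,x^j-x^*\rangle.$$

Since $P_K$ is nonexpansive and fixes $x^*$, it follows that

$$a_{j+1}\le\|x^j-x^*+\rho_jw^j\|^2\le(1-2\beta\rho_j)a_j+\rho_j^2\|w^j\|^2,$$

which is (2.2).

Given $\varepsilon>0$, take $k$ such that $2\beta\rho_j\le1$ and $\rho_j\|w^j\|^2\le\beta\varepsilon$ for all $j\ge k$. For these $j$,

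$$a_{j+1}+\beta\varepsilon\rho_j\le(1-2\beta\rho_j)a_j+2\beta\rho_j\varepsilon\le\max\{a_j,\varepsilon\}, \tag{2.3}$$

because the middle term is a convex combination of $a_j$ and $\varepsilon$. Thus $a_{j+1}>\varepsilon$ implies $a_j\ge a_{j+1}+\beta\varepsilon\rho_j>\varepsilon$. Descending from any $m>k$ with $a_m>\varepsilon$, we obtain $a_k>\beta\varepsilon(\rho_k+\dots+\rho_{m-1})$. As $\sum\rho_j=\infty$, there are only finitely many such $m$. Hence $a_m\to0$. □

**Remark 2.1.** (i) Theorem 2.1 contains [1, Theorem 2.1] in full. There $\sum\rho_j^2<\infty$ and $\{w^j\}$ is bounded, so $\rho_j\to0$ and $\rho_j\|w^j\|^2\to0$. The upper bounds on $\rho_j$ imposed in [1] are not needed.

(ii) The proof is valid without change in any real Hilbert space.

## 3. Convergence without assuming solvability

The statement of [1, Theorem 2.1], like ours, presupposes a solution. Strong monotonicity alone does not provide one. For example, take $K=\mathbb R$, with $F(x)=\{x+1\}$ for $x\ge0$ and $F(x)=\{x-1\}$ for $x<0$.

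For upper semicontinuous operators with compact convex values, existence is obtained in [1] by verifying a coercivity condition and quoting a general existence theorem. The backward argument makes that citation unnecessary: it suffices to compare the iterates with each other instead of with $x^*$. Two-index comparisons of this kind are due to Crandall and Liggett and to Kobayashi (see [5] and [7, Section 2.3]). Crandall and Pazy [3] used discrete approximations to prove solvability for accretive operators.

**Theorem 3.1.** *Let $F$ be strongly monotone on $K$ with modulus $\beta>0$. Suppose that $\sum\rho_j=\infty$, $\rho_j\to0$ and $\{w^j\}$ is bounded. Then the iterates of Algorithm 2.1 converge to a point $\bar x\in K$. If, moreover, $F$ is upper semicontinuous with compact convex values, then $\bar x$ solves* $\mathrm{VIP}(K,F)$*.*

*Proof.* Let $\|w^j\|\le M$ for all $j$, and put $D(i,j):=\|x^i-x^j\|^2$. Add (2.1) at index $i$ with $y=x^j$ to (2.1) at index $j$ with $y=x^i$. Strong monotonicity then gives

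$$\langle w^i-w^j,x^i-x^j\rangle\le-\beta D(i,j). \tag{3.1}$$

In particular, $\|x^i-x^j\|\le2M/\beta$.

Write $d:=x^{i+1}-x^{j+1}$ and $e:=x^i-x^j$. Since $\|x^{l+1}-x^l\|\le M\rho_l$ for every $l$, we have $\|d-e\|\le M(\rho_i+\rho_j)$. So (3.1) yields

$$\langle w^i-w^j,d\rangle+\beta\|d\|^2\le\langle w^i-w^j+\beta(d+e),\,d-e\rangle\le6M^2(\rho_i+\rho_j). \tag{3.2}$$

Given $\varepsilon>0$, take $k$ with $24M^2\rho_l\le\beta\varepsilon$ for all $l\ge k$. Let $i,j\ge k$ and suppose that $\|d\|^2>\varepsilon$. By (3.2), the sum of $\langle w^i,d\rangle$ and $\langle w^j,-d\rangle$ is less than $-\beta\varepsilon/2$. Exchanging $i$ and $j$ if necessary, we may assume that $\langle w^i,d\rangle<-\beta\varepsilon/4$.

The projection satisfies $\langle z-P_Kz,P_Kz-y\rangle\ge0$ for all $y\in K$. With $z=x^i+\rho_iw^i$ and $y=x^{j+1}$, this reads $\langle x^i-x^{i+1},d\rangle\ge-\rho_i\langle w^i,d\rangle$. Hence

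$$D(i,j+1)\ge\|d\|^2+2\langle x^i-x^{i+1},d\rangle\ge D(i+1,j+1)+\tfrac12\beta\varepsilon\rho_i.$$

In other words, if $p,q>k$ and $D(p,q)>\varepsilon$, then one of the two indices can be lowered by one, to a value $l$, so that $D$ increases by at least $\beta\varepsilon\rho_l/2$. Repeat this until one index equals $k$. That index has been lowered to each of the values $\min\{p,q\}-1,\dots,k$, and therefore

$$\frac{4M^2}{\beta^2}\ge\frac{\beta\varepsilon}{2}\sum_{l=k}^{\min\{p,q\}-1}\rho_l.$$

This is impossible when $\min\{p,q\}$ is large. Thus $\{x^j\}$ is a Cauchy sequence, and it converges to some $\bar x\in K$.

Now let $F$ be upper semicontinuous with compact convex values. Then $\operatorname{dist}(v^j,F(\bar x))\to0$, and so $\{v^j\}$ is bounded. Put

$$t_m:=\sum_{j<m}\rho_j,\qquad u^m:=\frac1{t_m}\sum_{j<m}\rho_jv^j.$$

Since $t_m\to\infty$, averages of a null sequence with these weights tend to zero. The distance to $F(\bar x)$ is a convex function, so $\operatorname{dist}(u^m,F(\bar x))\to0$. Hence $\{u^m\}$ has a cluster point $\bar v\in F(\bar x)$.

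For any $y\in K$, nonexpansiveness and (2.1) give

$$\|x^{j+1}-y\|^2\le\|x^j-y\|^2+2\rho_j\langle v^j,y-x^j\rangle+M^2\rho_j^2.$$

Summing over $j<m$, we find

$$\langle u^m,y-\bar x\rangle\ge-\frac{\|x^0-y\|^2}{2t_m}-\frac1{t_m}\sum_{j<m}\rho_j\Big(\langle v^j,\bar x-x^j\rangle+\frac{M^2\rho_j}{2}\Big).$$

The right-hand side tends to zero. Therefore $\langle\bar v,y-\bar x\rangle\ge0$ for all $y\in K$. □

We thus recover the classical existence result used in [1], with no fixed point or minimax theorem.

**Corollary 3.1.** *If $F$ is strongly monotone and upper semicontinuous on $K$ with compact convex values, then* $\mathrm{VIP}(K,F)$ *has a solution.*

*Proof.* Let $\beta$ be the modulus. Fix $z\in K$, $u\in F(z)$ and $r>\|u\|/\beta$, and put $C:=\{x\in K:\|x-z\|\le r\}$. Since $C$ is compact and $F$ is upper semicontinuous with compact values, $F$ is bounded on $C$. Apply Theorem 3.1 on $C$ with $w^j=-v^j$ and $\rho_j=1/(j+1)$. It gives a solution $\bar x$ of $\mathrm{VIP}(C,F)$, with associated vector $\bar v\in F(\bar x)$. As $\langle\bar v,\bar x-z\rangle\le0$, we have

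$$\beta\|\bar x-z\|^2\le\langle\bar v-u,\bar x-z\rangle\le\|u\|\,\|\bar x-z\|,$$

so $\|\bar x-z\|<r$. For each $y\in K$, the point $\bar x+t(y-\bar x)$ then lies in $C$ for small $t>0$. Consequently $\langle\bar v,y-\bar x\rangle\ge0$. □

## References

[1] P. N. Anh, L. D. Muu and J.-J. Strodiot, Generalized projection method for non-Lipschitz multivalued monotone variational inequalities, *Acta Math. Vietnam.* **34** (2009), 67–79.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*, Athena Scientific, Belmont, 1996.

[3] M. G. Crandall and A. Pazy, On the range of accretive operators, *Israel J. Math.* **27** (1977), 235–246.

[4] P. T. Kha and P. D. Khanh, Variational inequalities governed by merely continuous and strongly pseudomonotone operators, arXiv:1807.11292 (2018).

[5] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, *J. Math. Soc. Japan* **27** (1975), 640–665.

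[6] M. Neri and T. Powell, A computational study of a class of recursive inequalities, arXiv:2207.14559 (2022).

[7] J. Peypouquet and S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, arXiv:0905.1270 (2009).

[8] B. T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[9] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* **66** (2002), 240–256.
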